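# A Cascade of Phase Transitions in Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Preface

Schwartz proved that the best arrangement of five points on the sphere, under a power law repulsion, changes abruptly as the exponent passes $15.048\ldots$. Here we ask how many times such a thing can happen in a single problem.

We show that there is no bound. For $d+2$ lines through the origin of $\mathbb R^d$, the number of phase transitions of the Riesz energy grows at least linearly with $d$. The transitions we find lie just below the exponents
$$-\tfrac85,\quad -\tfrac{12}7,\quad -\tfrac{16}9,\quad -\tfrac{20}{11},\ \dots$$
Under a divisibility condition we also find the minimizers exactly. They are built from the regular triangle, square, pentagon, and so on, in that order.

On spheres we get unboundedly many transitions for a two-term hybrid potential. We do not settle the question for pure Riesz potentials on spheres. None of the proofs uses a computer.

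## 1. Introduction

### 1.1 Counting Phase Transitions

The energy of a configuration is the sum of a potential over its pairwise distances. As in [**S1**], the potentials of interest are
$$R_s(r)=\operatorname{sign}(s)\,r^{-s},\qquad G_k(r)=(4-r^2)^k.$$
We also set $R_0(r)=-\log r$. On a sphere we use Euclidean distance. On a real or complex projective space we use the chordal distance $\sqrt{1-|\langle u,v\rangle|^2}$, where $u,v$ are unit vectors on the two lines. Up to scale, $S^2=\mathbb{CP}^1$ belongs to both lists. See [**CK**] and [**CHS**] for energy on projective spaces.

Given a one-parameter family of potentials, call a parameter $p$ a *phase transition* if some minimizer at $p$ has a neighborhood containing no minimizer for any parameter slightly larger than $p$. A minimizer which merely changes shape continuously does not count.

The five point transition, from the triangular bi-pyramid to a square pyramid, was observed in [**MKS**] and proved in [**S1**], [**S2**]. The universal optima of [**CK**] minimize for every $s>-2$. For eight points on $S^2$, [**KLT**] shows that the minimizer is always a square antiprism. See [**NBK**] for numerical results on $S^2$, and [**CS**] for examples on a flat torus where the minimizer appears to change infinitely often.

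The closest rigorous result we know is [**XX**], which finds $d-1$ transitions for $d+1$ lines in $\mathbb R^d$ and the potentials $|\langle u,v\rangle|^p$, $0<p<2$. Those potentials are concave in the squared distance. We know of no earlier proof of unboundedly many transitions, on spheres or projective spaces, for Riesz potentials or other completely monotone ones.

### 1.2 Main Results

Define
$$s_m=-2+\frac{2}{2m-1},\qquad m=3,4,5,\dots$$

**Theorem 1.1 (Cascade).** *Consider $N=d+2$ lines in $\mathbb R^d$, with $d$ sufficiently large. For every integer $m$ with $3\le m\le N/20-1$, the family $R_s$ has a phase transition in $(s_m-2/N^2,\ s_m)$.*

These intervals are disjoint, so there are more than $N/20-4$ transitions.

To describe the phases, start with a tight design $Z$ of lines in $\mathbb F^h$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$ and $h\ge2$. (See §2.2.) The basic example is the *$m$-gon*, consisting of $m$ equally spaced lines in $\mathbb R^2$. Suppose $|Z|$ divides $N$, and let the unit vectors $u_1,\dots,u_N$ represent each line of $Z$ equally often. The *lift* of $Z$ is the configuration of $N$ lines in $\mathbb F^{N-h}$ whose inner products satisfy
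$$t_{ij}\,(1-|t_{ij}|^2)^{-1-s/2}=-y\,\langle u_i,u_j\rangle,\qquad i\ne j.$$
In §3.3 we specify $y$ and show that the lift exists. Let $X_m$ denote the lift of the $m$-gon. We identify configurations which differ by isometry and relabeling.

**Theorem 1.2 (Polygon).** *Fix $\bar m\ge3$ and $\bar s>0$. Let $N=d+2$ be a sufficiently large common multiple of $3,\dots,\bar m+1$. For $N$ lines in $\mathbb R^d$, the family $R_s$ has exactly $\bar m-2$ phase transitions $s_3^*>\dots>s^*_{\bar m}$ in $[-2+1/\bar m,\ \bar s]$.*

*As $s$ decreases through this interval, the unique minimizer is successively $X_3,X_4,\dots,X_{\bar m+1}$. At $s_m^*$ the minimizers are exactly $X_m$ and $X_{m+1}$, and the minimal energy is not differentiable.*

Other famous configurations appear in the same way. Put $J_3=(s_3,\infty)$, and $J_m=(s_m,s_{m-1})$ for $m\ge4$.

**Theorem 1.3 (Design).** *Let $Z$ be a tight design of strength $m-1\ge2$ in $\mathbb F^h$, and let $s$ range over a compact subset of $J_m$. If $N$ is a sufficiently large multiple of $|Z|$, the lift of $Z$ minimizes the $R_s$ energy of $N$ lines in $\mathbb F^{N-h}$. Every minimizer is the lift of a tight design of the same strength.*

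Here are some cases.

| Lines | Design | Exponents |
|---|---|---|
| $d+2$ in $\mathbb C^d$ | tetrahedron in $S^2$ | $s>-8/5$ |
| $d+2$ in $\mathbb C^d$ | octahedron in $S^2$ | $-12/7<s<-8/5$ |
| $d+2$ in $\mathbb C^d$ | icosahedron in $S^2$ | $-20/11<s<-16/9$ |
| $d+8$ in $\mathbb R^d$ | $E_8$ roots | $-12/7<s<-8/5$ |
| $d+24$ in $\mathbb R^d$ | Leech minimal vectors | $-20/11<s<-16/9$ |

Finally, we return to spheres.

**Theorem 1.4 (Sphere).** *For $2d+4$ points on the unit sphere in $\mathbb R^d$, the number of phase transitions of the family $G_3+pR_0$, $p>0$, tends to infinity with $d$.*

### 1.3 Ideas in the Proof

The linear relations among $d+h$ vectors in $\mathbb F^d$ give a weighted configuration of lines in $\mathbb F^h$. This is the Gale dual, which we call the *shadow*. Bukh and Cox [**BC**] used it to prove packing bounds. Glazyrin [**G**] extended their method to the potentials $|\langle u,v\rangle|^p$, with sharp examples built from maximal equiangular sets. Our lifts generalize their constructions.

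For $h=2$ the shadow lives on $S^2$ or on its equator. There it nearly minimizes an infinite combination of Tumanov's potentials $G_k$ [**T**], in which each term is normally much smaller than the one before. Positive coefficients force the shadow to be a design. The first negative coefficient then forces it to clump. The $m$th coefficient changes sign exactly at $s_m$, and a moment inequality shows that the shadow cannot pass continuously from $m$ clumps to $m+1$.

We set up the duality in §2 and §3, prove the Cascade Theorem in §4, find the exact minimizers in §5, and treat spheres in §6.

## 2. Preliminaries

Throughout, $h$ is fixed, $N$ is large, and the parameter $\sigma$ below is bounded. The letter $C$ denotes positive constants independent of $N$. We write $a\asymp b$ when $C^{-1}\le a/b\le C$. Matrices and tensors carry the Euclidean (Frobenius) norm.

### 2.1 The Dual Potential

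Let $X$ consist of $N$ lines in $\mathbb F^{N-h}$, and let $T=(t_{ij})$ be the Gram matrix of unit vectors on these lines. We write
$$\mathcal E(X)=\sum_{i\ne j}f(|t_{ij}|),\qquad f(0)=0,$$
and consider two families with parameter $\sigma>0$:
$$f'(t)=t(1-t^2)^{-\sigma}\quad\text{(Riesz)},\qquad f'(t)=t+\frac{\sigma t^3}{1-t^2}\quad\text{(hybrid)}.$$
With $\sigma=1+s/2$, the first is $R_s$ up to a positive factor and an additive constant. The second is needed in §6.

In both cases $f''\ge1$ and $f'$ maps $[0,1)$ onto $[0,\infty)$. Let $\tau$ be the inverse of $f'$, extended to $\mathbb F$ by $\tau(z)=\tau(|z|)z/|z|$. Let $g(y)=\int_0^y\tau$. Then $g(y)\le y^2/2$, and Young's inequality says
$$f(|t|)\ge-\operatorname{Re}(t\bar z)-g(|z|),\qquad\text{with equality iff } t=-\tau(z).\tag{1}$$
Near $0$ we have
$$g(y)=\frac{y^2}2-\sum_{k\ge2}b_k\,y^{2k}.$$
Analyticity in $(y,\sigma)$ gives $|b_k|+|\partial_\sigma b_k|\le C^k$.

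For the Riesz family, Lagrange inversion shows that the coefficient of $y^{2k-1}$ in $\tau$ is $\frac{(-1)^{k-1}}{2k-1}\binom{(2k-1)\sigma}{k-1}$. Hence
$$b_k=\frac{\sigma}{2k(k-1)}\prod_{j=1}^{k-2}\Big(1-\frac{(2k-1)\sigma}{j}\Big).\tag{2}$$
For $k\ge3$ the first positive zero is $\sigma=1/(2k-1)$, which is $s=s_k$.

### 2.2 Moments and Designs

We recall some standard facts; see [**BGMPV**, §2]. For lines $u,v$ in $\mathbb F^h$, let $c(u,v)=|\langle u,v\rangle|^2$. The zonal polynomial $P_l$ has degree $l$ and satisfies
$$P_l(c(u,v))=Y_l(u)\cdot Y_l(v),$$
where $Y_l$ takes values in the unit sphere of a Euclidean space. The monomial $c^k$ is a convex combination of $P_0,\dots,P_k$ with positive weight on $P_k$. On $S^2$ we have $c^k=4^{-k}G_k$.

For a probability measure $\mu$ and a function $F$ on $[0,1]$, define
$$x_l(\mu)=\Big|\int Y_l\,d\mu\Big|^2,\qquad F*\mu\,(u)=\int F(c(u,v))\,d\mu(v),\qquad F[\mu]=\int F*\mu\,d\mu.$$
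Then $P_l[\mu]=x_l\in[0,1]$ and $|P_l*\mu|\le\sqrt{x_l}$.

We call $\mu$ a *design of strength $m-1$* if $x_1=\dots=x_{m-1}=0$. Equivalently, $\mu$ agrees with the invariant measure on polynomials of degree at most $m-1$ in the entries of $uu^*$. A finite set $Z$ is a *tight design* of strength $m-1$ if its uniform measure is such a design and all values of $c$ on $Z\times Z$ are roots of a degree $m$ polynomial
$$W(c)=A\,(1-c)\,c^{\iota}\prod_j(c-c_j)^2,\qquad \iota\in\{0,1\},\quad 0<c_j<1.$$
We choose $A>0$ so that $W+P_m$ has degree less than $m$.

In $\mathbb R^2$, identify the line at angle $\phi$ with $z=e^{2i\phi}$. Then $Y_l=z^l$ and
$$c^k=4^{-k}\Big[\binom{2k}k+2\sum_{l=1}^k\binom{2k}{k-l}P_l\Big].\tag{3}$$
The $m$-gon is a tight design of strength $m-1$, with $W=1-P_m$.

## 3. Shadows and Lifts

In this chapter $y$ is any number with $Ny/h\in[1/2,2]$. Define
$$e(y)=\frac{y+g(y)}N-\frac{y^2}{2h},$$
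$$H(c)=\sum_{k\ge2}b_ky^{2k}c^k=\sum_l\beta_lP_l(c),\qquad K(c)=\sum_{k\ge2}(k-1)b_ky^{2k}c^k=\sum_l\gamma_lP_l(c).$$

### 3.1 The Lower Bound

There is an $N\times N$ orthogonal projection $\Pi_0$ of rank $h$ with constant diagonal [**BF**]. The matrix $\frac N{N-h}(I-\Pi_0)$ is the Gram matrix of a configuration with all $|t_{ij}|\le h/(N-h)$ for $i\ne j$. Since $f(t)=t^2/2+O(t^4)$, any minimizer $X$ satisfies
$$\mathcal E(X)\le\frac{Nh}{2(N-h)}+CN^{-2}.\tag{4}$$
On the other hand, $\mathcal E(X)\ge\frac12\|T-I\|^2\ge\frac12\dim\ker T$. So $\ker T$ has dimension exactly $h$.

Write the orthogonal projection onto $\ker T$ as
$$\Pi_{ij}=\frac hN\sqrt{\rho_i\rho_j}\,\langle u_i,u_j\rangle,$$
with unit vectors $u_i\in\mathbb F^h$ and $\sum\rho_i=N$. The *shadow* of $X$ is the measure $\mu$ with mass $\rho_i/N$ on the line of $u_i$. The equation $\Pi^2=\Pi$ gives $x_1(\mu)=0$. Each $x_l(\mu)$ is a continuous function of $\Pi$, and hence of the minimizer.

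Put $\delta_i=\rho_i-1$ and $\Delta=\sum\delta_i^2$.

**Lemma 3.1 (Shadow).** *Every minimizer satisfies*
$$N^{-2}\mathcal E(X)\ \ge\ e(y)+H[\mu]-CN^3\operatorname{Var}_\mu(K*\mu)+C^{-1}N^{-4}\Delta.$$
*If $\Delta=0$ and $N^{-2}\mathcal E(X)=e(y)+H[\mu]$, then $t_{ij}=-\tau(y\langle u_i,u_j\rangle)$ for all $i\ne j$.*

**Proof:** Let $M=(Ny/h)\Pi$. Then $M_{ii}=y\rho_i$, $\|M\|^2=N^2y^2/h$, and $\operatorname{tr}(TM)=0$. Summing (1) with $z=M_{ij}$ gives
$$\mathcal E(X)\ge Ny-\sum_{i\ne j}g(|M_{ij}|).\tag{5}$$

First take $y=h/(N-h)$ and use $g(z)\le z^2/2$. The right side is then at least $\frac{Nh}{2(N-h)}+y^2\Delta/2$. By (4), $\Delta\le C$. In particular, the $\rho_i$ are bounded.

For general $y$, with $c_{ij}=c(u_i,u_j)$, the right side of (5) equals
$$Ny-\frac{N^2y^2}{2h}+\sum_ig(y\rho_i)+\sum_{i,j}\rho_i\rho_j\sum_{k\ge2}b_ky^{2k}(\rho_i\rho_j)^{k-1}c_{ij}^k.$$
Since $g''\ge1/2$ near $0$ and $\sum\delta_i=0$, the first sum is at least $Ng(y)+y^2\Delta/4$. In the second sum we substitute
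$$(\rho_i\rho_j)^{k-1}=1+(k-1)(\delta_i+\delta_j)+O\big(C^k(\delta_i^2+\delta_j^2)\big).$$
With $U=K*\mu$, that sum becomes
$$N^2H[\mu]+2N\sum_i\rho_i\delta_iU(u_i)+O(Ny^4\Delta).$$
We have $\sum\rho_i\delta_i=\Delta$ and $U=O(y^4)$, so subtracting from $U$ its $\mu$-mean changes only the error term. By Cauchy–Schwarz, the middle term is then at most
$$CN\sqrt{\Delta\cdot N\operatorname{Var}_\mu U}\le y^2\Delta/8+CN^5\operatorname{Var}_\mu U$$
in absolute value. Since $Ny^4=o(y^2)$, the inequality follows.

When $\Delta=0$, the right side of (5) is exactly $N^2(e(y)+H[\mu])$. The last statement is thus the equality case of (1). ♠

### 3.2 The Upper Bound

Now start with unit vectors $u_1,\dots,u_N\in\mathbb F^h$ whose uniform measure $\nu$ has $x_1=0$. Let $V$ have rows $u_i^*$, so that $\Pi=\frac hNVV^*$ is a projection. Let $M=yVV^*$. Let $T^0$ have ones on the diagonal and entries $-\tau(M_{ij})$ elsewhere.

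**Lemma 3.2 (Lifting).** *If $\eta=\|T^0\Pi\|$ is sufficiently small, there is a configuration $X$ with*
$$\mathcal E(X)\le N^2\big(e(y)+H[\nu]\big)+C\eta^2.$$
*If $\eta=0$, we may take $X$ to have Gram matrix $T^0$, and equality holds.*

**Proof:** We have $T^0=(1+\tau(y))I-M+R$ with $\|R\|=O(Ny^3)$. So $T^1=(I-\Pi)T^0(I-\Pi)$ is positive semidefinite, has rank $N-h$, and has operator norm at most $2$. Also $\|T^1-T^0\|\le2\eta$. Rescaling rows and columns to restore the unit diagonal gives a Gram matrix $T$ of rank $N-h$ with $\|T-T^0\|\le C\eta$.

By Taylor's theorem, the two sides of (1), at $t=t_{ij}$ and $z=M_{ij}$, differ by at most $C|t_{ij}-t^0_{ij}|^2$. Now sum over $i\ne j$ and use $\operatorname{tr}(TM)\ge0$. ♠

### 3.3 Lifts of Tight Designs

Let the $u_i$ list a tight design $Z$ of strength $m-1\ge2$, each line equally often. Interpolating at the nonzero roots of $W$, we can write
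$$\tau(M_{ij})=\langle u_i,u_j\rangle\,Q(c_{ij}),\qquad \deg Q\le m-2.$$
By the design property, $\sum_j\tau(M_{ij})u_j^*$ is $N$ times the corresponding invariant integral. By symmetry it is a multiple of $u_i^*$, and the multiple does not depend on $i$. Hence $T^0V=\psi(y)V$, where
$$\psi(y)=1-\sum_{j\ne i}\sqrt{c_{ij}}\,\tau\big(y\sqrt{c_{ij}}\big)=1-\frac{N-h}h\,y+O(Ny^3).$$
This decreasing function has a unique zero
$$y_Z=\frac h{N-h}\big(1+O(N^{-2})\big).\tag{6}$$
At $y=y_Z$, the Lifting Lemma says that $T^0$ is the Gram matrix of a configuration. This is the lift of $Z$. Its energy is $N^2\Phi_Z(y_Z)$, where
$$\Phi_Z(y)=e(y)+H[\nu],\qquad \Phi_Z'=\psi/N.\tag{7}$$

## 4. The Cascade

In this chapter $\mathbb F^h=\mathbb R^2$. Put $q=y^2/4$. By (3),
$$\beta_l=2\sum_{k\ge l}\binom{2k}{k-l}b_kq^k,\qquad l\ge2.\tag{8}$$
Given $m\ge3$, we abbreviate
$$x=x_m(\mu),\qquad x'=x_{m+1}(\mu),\qquad\beta=-\beta_{m+1},\qquad\lambda=\beta_m/\beta_{m+1}.$$

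### 4.1 A Barrier Between Polygons

The following is a variant of the classical Carathéodory–Toeplitz inequalities.

**Lemma 4.1 (Barrier).** *If $x_1(\mu)=0$, then $x'\le(1-x)^2+2x\sqrt{x'x_{m-1}}$.*

**Proof:** Let $\mu_l=\int z^l\,d\mu$. The pairs $\{1,z\}$ and $\{z^m,z^{m+1}\}$ are each orthonormal in $L^2(\mu)$. So the matrix of inner products between them,
$$A=\begin{pmatrix}\mu_m&\mu_{m+1}\\ \mu_{m-1}&\mu_m\end{pmatrix},$$
is a contraction. The inequality $\det(I-A^*A)\ge0$ gives
$$2x+x'+x_{m-1}\le1+|\det A|^2\le1+\big(x+\sqrt{x'x_{m-1}}\big)^2.$$
Expand and use $x'x_{m-1}\le x_{m-1}$. ♠

### 4.2 The Jump Lemma

Expand $\tau(y\cos\phi)=\sum_{a\text{ odd}}\tau_ae^{ia\phi}$. For the rest of this chapter, choose $y$ so that $1+\tau(y)=N\tau_1$. Since $\tau_1=y/2+O(y^3)$, we can do this with $N^2q=1+O(1/N)$.

**Lemma 4.2 (Jump).** *Let $3\le m\le N/20-1$, and let $I$ be a compact parameter interval. Both may depend on $N$. Suppose the following hold uniformly as $N\to\infty$.*

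1. *$\beta>0$. For $2\le l<m$, we have $\beta_l>0$ and $\beta+N^32^l\gamma_l^2=o(\beta_l)$.*
2. *Each of the following is $o(\beta)$:*
$$\sum_{l\ge m+2}|\beta_l|,\qquad N^3\sum_{l\ge m}2^l\gamma_l^2,\qquad\Big(\sum_{k\ge m}k|b_k|y^{2k-1}\Big)^2.$$
3. *$\lambda\le0$ at the left endpoint of $I$, and $\lambda\ge4$ at the right endpoint.*

*Then, for large $N$, some point of $I$ other than its right endpoint is a phase transition.*

**Proof:** We first build two competitors. For $n\in\{m,m+1\}$, write $N=jn+n'$ with $n<n'\le2n$. Let $\nu$ be uniform on $j$ identical $n$-gons together with one $n'$-gon. Its moments $\nu_l=\int z^l\,d\nu$ vanish for $0<|l|<n$, and
$$x_n(\nu)=(1-n'/N)^2\ge0.81.$$
The row of $T^0V$ belonging to the vector $e^{i\phi}$, read as a complex number, is
$$(1+\tau(y))e^{i\phi}-N\sum_a\tau_ae^{ia\phi}\,\nu_{(1-a)/2}.$$
The term $a=1$ cancels the first term. The other terms vanish unless $|a|\ge2m-1$. Therefore
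$$\|T^0\Pi\|\le CN\sum_{k\ge m}k|b_k|y^{2k-1}.$$
Apply the Lifting Lemma, with $n=m$ if $\lambda\ge1$ and $n=m+1$ otherwise. Every minimizer $X$ then satisfies
$$N^{-2}\mathcal E(X)\le e(y)+\beta_0-0.81\,\beta\max(\lambda,1)+o(\beta).$$

For the shadow of $X$ we have
$$\operatorname{Var}_\mu(K*\mu)\le\Big(\sum_{l\ge2}|\gamma_l|\sqrt{x_l}\Big)^2\le\sum_{l\ge2}2^l\gamma_l^2x_l.$$
So the Shadow Lemma gives
$$N^{-2}\mathcal E(X)\ge e(y)+\beta_0+\tfrac12\beta_{m-1}x_{m-1}-\beta(\lambda x+x')-o(\beta).$$
Now use the Barrier Lemma, together with
$$2\beta\sqrt{x_{m-1}}-\tfrac12\beta_{m-1}x_{m-1}\le2\beta^2/\beta_{m-1}=o(\beta).$$
Comparing the two energy bounds, we get
$$\lambda x+(1-x)^2\ge0.8\max(\lambda,1).\tag{9}$$

This rules out $x=1/2$ everywhere on $I$, because the left side would be at most $0.75\max(\lambda,1)$. It also forces $x<1/2$ at the left endpoint and $x>1/2$ at the right endpoint.

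The pairs (parameter in $I$, minimizer) form a compact set on which $x$ is continuous. So there is a largest parameter having a minimizer with $x<1/2$. All minimizers at later parameters in $I$ have $x>1/2$, and cannot accumulate on that one. ♠

### 4.3 Proof of the Cascade Theorem

We check the hypotheses of the Jump Lemma for the Riesz family on the interval
$$\sigma=\frac{1-\xi/N^2}{2m-1},\qquad0\le\xi\le3.$$
The corresponding exponents lie in $(s_m-2/N^2,s_m]$. All constants below are independent of $m$.

**The Taylor coefficients.** We use the elementary bound $|\binom an|\le1$ for $-1\le a\le n$. Since $\sigma\le1/5$, it shows that the product in (2) has absolute value at most $1$. Hence
$$k|b_k|\le\sigma,\qquad|\gamma_l|\le2\sigma(4q)^l.\tag{10}$$
For $k\ge3$, we can rewrite (2) as
$$b_k=-\frac{\sigma\,\theta_k\,\pi_k}{2k(k-1)(k-2)},\qquad\theta_k=2(k-m)\sigma-\frac{\xi}{N^2},\qquad\pi_k=\prod_{j=1}^{k-3}\Big(1-\frac{\theta_k}j\Big).$$
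For $k\le m$ we have $\pi_k\ge1$, and $\pi_m\le2$. For $k>m$, the binomial bound gives $|\pi_k|\le1$. Also $\sigma\le\theta_{m+1}\le2\sigma$, and
$$\pi_{m+1}\ge1-2\sigma\sum_{j\le m-2}\frac1j\ge1-\sigma(m-1)>\frac12.$$
Put $B=\sigma^2/m^3$. We conclude that
$$b_k\ge\sigma^2/k^3\quad(2\le k<m),\qquad0\le b_m\le CmqB,$$
$$-b_{m+1}\ge B/4,\qquad|b_k|\le2(k-m)B\quad(k>m).$$
When $\xi=0$ we have $b_m=0$. When $\xi=3$,
$$\frac{b_m}{|b_{m+1}|}\ge\frac{3}{2\sigma N^2}\cdot\frac{m+1}{m-2}\ge\frac{3(m+1)}{N^2}.\tag{11}$$

**The Fourier coefficients.** Insert these bounds in (8), using
$$\sum_{i\le j}\binom{2l+2j}i\le(6l+6)^j,\qquad mq=O(1/N).$$
The result is
$$\beta_l\ge\sigma^2l^{-3}q^l\quad(2\le l<m),\qquad\sum_{l\ge m+2}|\beta_l|\le CBq^{m+2},$$
$$\beta_m=2q^m\big(b_m+(2m+2)q\,b_{m+1}(1+o(1))\big),\qquad\beta=2q^{m+1}|b_{m+1}|(1+o(1)).$$

At $\xi=0$ this gives $\lambda=(2m+2)(1+o(1))\ge4$. At $\xi=3$, (11) gives $\beta_m>0$, so $\lambda<0$. This is Hypothesis 3.

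By (10), the ratios appearing in Hypotheses 1 and 2 are bounded by constant multiples of
$$q^2,\qquad N^3l^3(32q)^l,\qquad q,\qquad N^3m^332^mq^{m-1},\qquad m^316^mq^{m-2}.$$
Each is $O(1/N)$, uniformly for $l\ge2$ and $m\ge3$. This proves Theorem 1.1. ♠

## 5. The Exact Minimizers

In this chapter constants may depend on $m$, on the design, and on a fixed compact parameter interval.

### 5.1 Comparison with a Lift

Let $Z$ be a tight design of strength $n-1$, with uniform measure $\nu$. For a probability measure $\mu$ with $x_1=0$, put
$$D=W[\mu]\ge0,\qquad S_n=x_2+\dots+x_{n-1}.$$
The next lemma is a quantitative form of the interpolation argument in [**Y**], [**CK**] and [**BGMPV**].

**Lemma 5.1.** *Let $\|F\|$ denote the $C^n[0,1]$ norm. Then*
$$|F[\mu]-F[\nu]|\le C\|F\|(D+S_n),\qquad\operatorname{Var}_\mu(F*\mu)\le C\|F\|^2(D+S_n).$$

**Proof:** Let $Q=\sum_{l<n}a_lP_l$ be the Hermite interpolant of $F$ at the roots of $W$. Then $|a_l|\le C\|F\|$ and $|F-Q|\le C\|F\|W$. In particular $F[\nu]=a_0$, and the first bound follows. For the second, note that
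$$|F*\mu-a_0|\le C\|F\|\big(\sqrt{S_n}+W*\mu\big),\qquad\int(W*\mu)^2d\mu\le CD.\qquad♠$$

From now on $|Z|$ divides $N$, $y=y_Z$, and $\mu$ is the shadow of a minimizer $X$.

**Lemma 5.2.** *If $D=S_n=\Delta=0$, then $X$ is the lift of a tight design of strength $n-1$, and has the same energy as the lift of $Z$.*

**Proof:** The measure $\mu$ is a design, and $W(c)$ vanishes on pairs from its support. Applying the design property to $W(c)/(1-c)$ shows that every atom has mass $1/|Z|$. So the $u_i$ list a tight design, each line equally often.

By Lemma 5.1, $H[\mu]=H[\nu]$ and the variance in the Shadow Lemma vanishes. Since $X$ is a minimizer, we are in the equality case of that lemma. Thus $T=T^0$, and $T\Pi=0$ says that $\psi(y)=0$. ♠

**Lemma 5.3 (Comparison).** *Let $3\le m\le n$, and suppose $b_2,\dots,b_{m-1}>0$ on the parameter interval. Then*
$$0\ge C^{-1}\big(y^{2m-2}S_m+N^{-4}\Delta\big)+\sum_{l=m}^{m+1}\beta_l\big(x_l(\mu)-x_l(\nu)\big)-o(y^{2m+2})(D+S_n).$$

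**Proof:** The energy of $X$ is at most that of the lift, so the Shadow Lemma gives
$$0\ge H[\mu]-H[\nu]-CN^3\operatorname{Var}_\mu(K*\mu)+C^{-1}N^{-4}\Delta.$$
The tails $\sum_{l\ge m+2}\beta_lP_l$ and $\sum_{l\ge m}\gamma_lP_l$ have $C^n$ norms $O(y^{2m+4})$ and $O(y^{2m})$. Apply Lemma 5.1 to them. Since $N^3y^{4m}=o(y^{2m+2})$, they contribute the last term in the statement.

For $2\le l<m$ we have $x_l(\nu)=0$ and $\beta_l\asymp y^{2l}$. The term $\beta_lx_l$ therefore absorbs the contribution $O(N^3y^{4l}x_l)$ from the variance. ♠

### 5.2 Proof of the Design Theorem

By (2), on $J_m$ we have $b_2,\dots,b_{m-1}>0>b_m$. So $-\beta_m\asymp y^{2m}$. Take $n=m$. Our normalization of $W$ gives
$$x_m(\nu)-x_m(\mu)=D+O(S_m).$$
By Lemma 5.1, the term $l=m+1$ in the Comparison Lemma is $O(y^{2m+2})(D+S_m)$. Hence
$$0\ge y^{2m}(D+S_m)+N^{-4}\Delta.$$
Lemma 5.2 finishes the proof. ♠

### 5.3 Crossing a Transition

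We return to $\mathbb R^2$ and the abbreviations $q,x,x',\beta,\lambda$.

**Lemma 5.4 (Transition).** *Suppose $b_2,\dots,b_{m-1}>0>b_{m+1}$ on a compact interval $I$. Suppose $b_m$ has just one zero in $I$, which is interior and has $\partial_\sigma b_m<0$. Let $N$ be a large multiple of $m(m+1)$.*

*Then every minimizer on $I$ is $X_m$ or $X_{m+1}$. Their energies cross exactly once, transversally, and $X_m$ wins to the right of the crossing.*

**Proof:** Let $y_n$ be the value (6) for the $n$-gon. Let $\lambda$ and $\lambda'$ be the values of $\beta_m/\beta_{m+1}$ at $y_m$ and $y_{m+1}$. Each has the form
$$(1+O(q))\Big(\frac{b_m}{q\,b_{m+1}}+2m+2\Big)+O(q).$$
So (6) gives $|\lambda'-\lambda|\le Cq(1+|\lambda|)$.

Apply the Comparison Lemma with $n=m$ and with $n=m+1$, and divide by $\beta\asymp y^{2m+2}$:
$$0\ge C^{-1}(N^4S_m+\Delta)+\lambda(1-x)-x'-o(1)(1-x),\tag{12}$$
$$0\ge C^{-1}(N^4S_m+\Delta)+(1-x')-\lambda'x-o(1)(1-x'+x).\tag{13}$$
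The Barrier Lemma and the arithmetic-geometric mean inequality give
$$x'\le(1-x)^2+xx'/N+NS_m.\tag{14}$$

**Case 1:** Suppose $\lambda+x\ge1.4$. By (14), $x'\le(1+o(1))(1-x)^2+2NS_m$. So the right side of (12) is at least
$$S_m+C^{-1}\Delta+0.3(1-x).$$
By Lemma 5.2, $X=X_m$.

**Case 2:** Otherwise $\lambda'+x\le1.6$. By (14), $1-x'\ge x(2-x)-x/N-NS_m$. Apply this to nine tenths of the term $1-x'$ in (13). Since $0.9(2-x)-\lambda'\ge0.2$, the right side of (13) is at least
$$S_m+C^{-1}\Delta+0.05(1-x')+0.1x.$$
By Lemma 5.2, $X=X_{m+1}$.

It remains to compare the two energies. Let $\Phi_n(\sigma,y)$ be the function (7) for the $n$-gon, and let $E_n(\sigma)=\Phi_n(\sigma,y_n)$. By (3),
$$\Phi_m-\Phi_{m+1}=2b_mq^m+O(y^{2m+2}),$$
and this power series may be differentiated in either variable. We have $\partial_y\Phi_n(\sigma,y_n)=0$ and $\partial_y^2\Phi_n=-1/2+o(1)$. Hence $y_m-y_{m+1}=O(y^{2m-1})$. Since $\partial_y\partial_\sigma\Phi_n=O(y^3)$, we get
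$$E_m-E_{m+1}=2q^m\big(b_m+O(q)\big),\qquad E_m'-E_{m+1}'=2q^m\big(\partial_\sigma b_m+O(q)\big).$$
The first formula produces a crossing and confines all crossings to a small neighborhood of the zero of $b_m$. There the second formula is negative. ♠

**Proof of the Polygon Theorem:** By (2), the Transition Lemma applies on
$$\frac1{2m}\le\sigma\le\frac1{2m-2},\qquad m=3,\dots,\bar m.$$
These intervals cover $[1/(2\bar m),1/4]$. The Design Theorem, applied to the triangle, covers any bounded range of $\sigma\ge1/4$. Each $X_m$ depends continuously on $\sigma$, and different $X_m$ have different shadows. So the phase transitions are exactly the crossings. ♠

## 6. Back to the Sphere

Let $N=d+2$, and consider $2N$ points on the unit sphere in $\mathbb R^d$. Up to a positive factor and an additive constant, $G_3+pR_0$ is the following function of the inner product:
$$(1+t)^3+\epsilon L(t),\qquad L(t)=-\log(1-t),\qquad\epsilon=p/16.$$
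On configurations made of $N$ antipodal pairs, only the even part of this function matters. That part gives the hybrid family of §2.1, with $\sigma=\epsilon/(6+\epsilon)$.

### 6.1 Symmetrization

**Lemma 6.1 (Symmetrization).** *There are $\epsilon_0>0$ and $N_0$ such that, for $0<\epsilon\le\epsilon_0$ and $N\ge N_0$, every minimizer consists of antipodal pairs.*

**Proof:** Let $v_1,\dots,v_{2N}$ be a minimizer, with inner products $t_{ij}$. Define
$$A_1=\sum v_i,\qquad A_2=\sum v_i\otimes v_i-\frac{2N}dI,\qquad A_3=\sum v_i^{\otimes3}.$$
The cubic part of the energy is a constant plus $3\|A_1\|^2+3\|A_2\|^2+\|A_3\|^2$.

**Step 1: The points pair up.** Hermite interpolation at $0,0,-1,-1$ gives
$$L(t)\ge Q(t)=t+(\tfrac52-3\log2)\,t^2+(\tfrac32-2\log2)\,t^3.$$
The coefficients are positive, so the $Q$ energy is least when all the $A_k$ vanish. They do vanish for the antipodal configuration on the lines used in (4), and its $(L-Q)$ energy is $O(1)$. Comparing with it gives
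$$\|A_2\|^2+\|A_3\|^2\le C\epsilon.$$

Put $\eta=\sqrt\epsilon+1/N$. Pairing $A_2$ and $A_3$ with tensor powers of $v_i$ gives
$$\sum_{j\ne i}t_{ij}^2=1+O(\eta),\qquad\sum_{j\ne i}t_{ij}^3=-1+O(\eta).$$
So one $t_{ij}$ equals $-1+O(\eta)$, and the squares of the others sum to $O(\eta)$. This matches the points in pairs.

Write the $k$th pair as $w_k\pm a_kz_k$, where $z_k$ is a unit vector, $w_k\perp z_k$, and $a_k=\sqrt{1-|w_k|^2}$. Put $\zeta_{kl}=z_k\cdot z_l$ and $\omega=\sum|w_k|^2$. Then
$$|w_k|^2=O(\eta),\qquad\sum_{l\ne k}\zeta_{kl}^2=O(\eta),\qquad\sum_{k,l}(w_k\cdot z_l)^2\le C\omega.\tag{15}$$
The last bound holds because $\sum v_i\otimes v_i$ has bounded operator norm and dominates $\sum z_l\otimes z_l$.

We now replace each pair by $\pm z_k$ and estimate the change in energy.

**Step 2: The cubic part.** Let $\Theta=\sum z_k\otimes z_k\otimes w_k$. By (15), $\|\Theta\|^2\le(1+O(\eta))\omega$. Also $\langle A_3,\Theta\rangle$ equals
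$$2\sum_ka_k^2|w_k|^2+\sum_{k\ne l}\Big[2\big((w_l\cdot z_k)^2+a_l^2\zeta_{kl}^2\big)\,w_k\cdot w_l+4a_l^2\zeta_{kl}(w_l\cdot z_k)(w_k\cdot z_l)\Big].$$
By (15), this is $(2+O(\sqrt\eta))\omega$. Hence $\|A_3\|^2\ge3\omega$, and so $\omega=O(\epsilon)$.

The replacement kills $A_1$ and $A_3$. It moves $A_2$ by at most $4\omega$, so it raises $\|A_2\|^2$ by at most $C\sqrt\epsilon\,\omega$. The cubic energy therefore drops by at least $2\omega$.

**Step 3: The logarithmic part.** Within each pair the $L$ energy does not increase. For $k\ne l$, bound the convex function $L$ below by its tangent lines at $\pm\zeta_{kl}$. The four old terms joining these pairs, minus the four new ones, add up to at least
$$\frac{4\,w_k\cdot w_l-4(1-a_ka_l)\zeta_{kl}^2}{1-\zeta_{kl}^2}\ \ge\ 4\,w_k\cdot w_l-C\zeta_{kl}^2\big(|w_k|^2+|w_l|^2\big).$$
Since $\sum_{k\ne l}w_k\cdot w_l\ge-\omega$, the $L$ energy rises by at most $C\omega$.

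The total energy thus drops by at least $(2-C\epsilon)\omega$. Hence $\omega=0$. ♠

### 6.2 Proof of the Sphere Theorem

For the hybrid family, Lagrange inversion gives
$$-2k\,b_k=\frac1{2k-1}\sum_{j\ge1}(-\sigma)^j\binom{2k-2+j}j\binom{k-2}{j-1}.$$
That is, $b_k=\sigma F_k/(2k)$, where $F_k(\sigma)={}_2F_1(2-k,2k;2;\sigma)$.

**Lemma 6.2.** *For $k\ge3$, the polynomial $F_k$ has a least positive zero $\sigma_k$. These zeros decrease strictly to $0$, and both $F_k'(\sigma_k)$ and $F_{k+1}(\sigma_k)$ are negative.*

**Proof:** We have $F_k(0)=1$ and $F_3=1-3\sigma$. Comparing coefficients gives
$$2k(2k+1)F_{k+1}=2k\big(2k+1-(9k-3)\sigma\big)F_k+\big(8k-2-(9k-3)\sigma\big)\sigma F_k'.$$
Suppose $\sigma_k\le1/3$ exists. It is a regular point of the hypergeometric equation, so the zero is simple and $F_k'(\sigma_k)<0$. The identity then gives $F_{k+1}(\sigma_k)<0$. Hence $\sigma_{k+1}$ exists and is smaller than $\sigma_k$.

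Finally, by dominated convergence,
$$F_k(2/k^2)\to\sum_{j\ge0}\frac{(-4)^j}{j!\,(j+1)!}<1-2+\frac43-\frac49+\frac4{45}<0.$$
So $\sigma_k<2/k^2$ for large $k$. ♠

Fix $m\ge3$. On a small closed interval $I_m$ around $\sigma_m$, we have $b_2,\dots,b_{m-1}>0>b_{m+1}$, and $b_m$ passes from positive to negative. On this interval,
$$\beta_l\asymp q^l\quad(2\le l<m),\qquad\beta\asymp q^{m+1},\qquad|\beta_l|+|\gamma_l|\le(Cq)^l\quad(l\ge2).$$
Together with $|b_k|\le C^k$, these give Hypotheses 1 and 2 of the Jump Lemma. At the endpoints $\lambda\sim b_m/(q\,b_{m+1})$, which gives Hypothesis 3. So, for all large $N$, the problem for lines has a phase transition in $I_m$.

Since $\sigma_m\to0$, we can choose as many disjoint intervals $I_m$ as we like in the range $\epsilon<\epsilon_0$. By the Symmetrization Lemma, each contains a phase transition of the problem on the sphere. This proves Theorem 1.4. ♠

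**Remark:** When $N$ is a large multiple of $m(m+1)$, the Transition Lemma also applies on these intervals. The two phases on the sphere are then the antipodal configurations on $X_m$ and $X_{m+1}$, formed with the hybrid potential.

## 7. Discussion

The constant $1/20$ comes from the crude competitors in §4.2, and we do not know the true number of transitions. We have not computed how large $d$ must be.

Two forms of the original question remain open. The first is whether the pure Riesz family has unboundedly many transitions on spheres. The second is whether the number is unbounded on the fixed sphere $S^2$ as the number of points grows. Our method needs the lines to be nearly orthogonal, so it does not address the second question.
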